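# An elementary proof of the exact posterior formula for discretely observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Beskos, Papaspiliopoulos, Roberts and Fearnhead showed that the posterior density of the parameters of a discretely observed scalar diffusion becomes explicit once the data are augmented with the skeletons of the exact algorithm. Their theorem concerns diffusions which transform to unit diffusion coefficient with a continuously differentiable drift $\alpha$ such that $\alpha^2+\alpha'$ is bounded. We prove it for the whole of this class, including unknown parameters in the diffusion coefficient, without Girsanov's theorem or diffusion bridges. Itô's formula gives an integral equation for the transition law, and the terms obtained by iterating it are the skeleton densities. As in the original proof, the Poisson marks must be integrated out (or else rescaled) for the conditional independence in the theorem to hold.

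*Keywords*: Data augmentation; Duhamel's formula; Exact algorithm; Markov chain Monte Carlo methods; Transition density; Uniformization

## 1. Introduction

Many continuous time models in finance, biology and physics are specified through a stochastic differential equation (SDE)

$$\mathrm dV_s=b(V_s;\theta)\,\mathrm ds+\sigma(V_s;\theta)\,\mathrm dB_s, \tag{1}$$

where $B$ is a scalar Brownian motion and $\theta\in\Theta$ is unknown. We suppose that equation (1) has a weakly unique global solution, with transition density $p_t(v,w;\theta)$. The data are $\mathbf v=\{V_{t_0},\dots,V_{t_n}\}$, where $t_0<\dots<t_n$, and we put $\Delta t_i=t_i-t_{i-1}$. A prior density $\pi(\theta)$ leads to the posterior

$$\pi(\theta\mid\mathbf v)\propto\pi(\theta)\prod_{i=1}^n p_{\Delta t_i}(V_{t_{i-1}},V_{t_i};\theta),$$

which can rarely be evaluated.

Beskos *et al.* (2006), referred to below as BPRF, overcame this difficulty with the exact algorithm (EA) of Beskos and Roberts (2005). Their theorem 3, the final result of their development, states that the density of $\theta$ given the data and the finite skeletons returned by the EA is explicit up to a constant. It is the basis of Markov chain Monte Carlo (MCMC) methods that are free of discretization error, and it is the theorem that we reprove here.

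Earlier proofs start from a change of measure on path space. BPRF condition Girsanov's formula on the end point, to find the density of the diffusion bridge with respect to the Brownian bridge (BB). They identify this density with a Poisson void probability, and they integrate it to link the transition density to the acceptance probability (see also Dacunha-Castelle and Florens-Zmirou (1986)). They then derive the joint density of the accepted path and Poisson process, and integrate out the marks. Sermaidis *et al.* (2013) carried this argument to a larger class of diffusions. The shortest derivation that we know is that of Wang *et al.* (2020), for unit diffusion coefficient. It combines Girsanov's theorem, Itô's formula, conditioning on the end point and Campbell's theorem. The recent extension by Pei *et al.* (2026) also rests on Girsanov's theorem.

We proceed instead from an integral equation for the law of the diffusion at a single time. The resulting proof is simpler in two respects.

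(a) Itô's formula is the only stochastic calculus required. There is no exponential martingale, diffusion bridge, void probability or Campbell's theorem, and no result of comparable depth is quoted in their place.

(b) The densities involved are finite dimensional, and the acceptance probability is never calculated. The transition density appears directly as the normalizing constant of the skeleton.

The devices that we use are classical. Removing a gradient drift by conjugation is the usual passage to a Schrödinger operator (Risken (1989), chapter 5). Iterating Duhamel's formula gives the perturbation series of Kac (1949) and Phillips (1953). Shifting by a constant to make all terms non-negative is the uniformization of Jensen (1953), which Rao and Teh (2013) used for MCMC sampling of jump processes. Randomized series of this kind underlie the estimators of Wagner (1988) and Bally and Kohatsu-Higa (2015), and the exact samplers of Blanchet *et al.* (2026). What we contribute is the use of such a series, matched term by term with the EA skeleton, to obtain the theorem of BPRF. The formulae themselves are theirs.

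Like theorem 3 of BPRF, our argument is confined to their class $\mathcal D_1$, in which $\alpha^2+\alpha'$ is bounded. One clause of their statement needs care. Its conditional independence is false if the untransformed Poisson marks are kept among the latent variables. We prove it with the marks integrated out, as they are in the original proof, and also with the marks retained after rescaling.

Section 2 describes the algorithm and Section 3 gives the series. The theorem is in Section 4, two by-products are in Section 5 and Section 6 concludes. Standard facts and the proofs are in the appendices.

## 2. The exact algorithm and its skeleton

Let $\eta(\cdot;\theta)$ be an antiderivative of $1/\sigma(\cdot;\theta)$. As in BPRF, it is taken to be a twice continuously differentiable bijection from the state space onto $\mathbf R$. Then $X_s=\eta(V_s;\theta)$ is a global solution of an SDE

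$$\mathrm dX_s=\alpha(X_s;\theta)\,\mathrm ds+\mathrm dB_s. \tag{2}$$

The transition density $\tilde p$ of $X$ is related to that of $V$ by

$$p_t(v,w;\theta)=|\eta'(w;\theta)|\,\tilde p_t\{\eta(v;\theta),\eta(w;\theta);\theta\}. \tag{3}$$

Primes denote derivatives in the space variable, and all functions are taken to be jointly measurable with $\theta$. Throughout the paper we assume the following for every $\theta$.

(a) The drift $\alpha(\cdot;\theta)$ is continuously differentiable.

(b) There are finite constants $l(\theta)$ and $r(\theta)\geqslant0$ such that $l(\theta)\leqslant\frac12(\alpha^2+\alpha')(\cdot;\theta)\leqslant l(\theta)+r(\theta)$.

The definition of $\mathcal D_1$ in BPRF also asks that Girsanov's formula be a martingale. We shall not use that condition.

We suppress $\theta$ while it is fixed. Let $A$ be an antiderivative of $\alpha$, let $\mathcal N_t$ be the $N(0,t)$ density and put

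$$c=l+r,\qquad g=c-\tfrac12(\alpha^2+\alpha'),\qquad \phi=1-g/r.$$

Thus $0\leqslant g\leqslant r$, and $\phi$ is the function that is so denoted by BPRF. When $r=0$ we set $\phi=0$ and $r^0=1$.

For a time interval $[0,t]$ and end points $x$ and $y$, algorithm EA1 runs as follows.

*Step 1*: draw a Poisson process $\Psi=\{\psi_1<\dots<\psi_\kappa\}$ of rate $r$ on $[0,t]$, with independent $\mathrm{Un}[0,1]$ marks $\upsilon_1,\dots,\upsilon_\kappa$.

*Step 2*: independently, draw a BB $\omega$ on $[0,t]$ from 0 to 0, and set

$$z_j=\omega_{\psi_j}+(1-\psi_j/t)\,x+(\psi_j/t)\,y,\qquad 1\leqslant j\leqslant\kappa. \tag{4}$$

*Step 3*: accept if $\upsilon_j>\phi(z_j)$ for every $j$; otherwise start again.

Only the *skeleton* $S=\{(\psi_j,\omega_{\psi_j}),1\leqslant j\leqslant\kappa\}$ of $\omega$ needs to be simulated. Pinning $\omega$ at 0 is the reparameterization of Roberts and Stramer (2001), which allows $x$ and $y$ to depend on $\theta$.

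We define a reference measure $\mathbb M_t$ on skeletons. For each $\kappa\geqslant1$, the times have Lebesgue measure on $\{0<\psi_1<\dots<\psi_\kappa<t\}$ and, given the times, the values have their BB distribution. The empty skeleton has mass 1. Hence skeletons of size $\kappa$ have total mass $t^\kappa/\kappa!$, and $\mathbb M_t$ does not involve $\theta$, $x$ or $y$.

A proposed skeleton has law $\mathrm e^{-rt}r^\kappa\,\mathbb M_t(\mathrm dS)$, and it is accepted with probability $\prod_j\{1-\phi(z_j)\}$. So, for a single proposal,

$$P(S\in\mathrm dS,\ \text{accept})=\mathrm e^{-rt}\prod_{j=1}^\kappa g(z_j)\;\mathbb M_t(\mathrm dS). \tag{5}$$

The empty skeleton is always accepted, so the algorithm terminates almost surely.

## 3. A series for the transition density

Consider the explicit kernel

$$k_t(x,y)=\exp\{A(y)-A(x)-ct\}\,\mathcal N_t(y-x),$$

and write $K_tf(x)=\int k_t(x,y)f(y)\,\mathrm dy$ and $P_tf(x)=\mathbb E\{f(X_t)\mid X_0=x\}$. The following lemma, proved in Appendix B.1, is the only step of the main proof that uses equation (2).

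**Lemma 1.** Under conditions (a) and (b), $K_t1\leqslant1$ for all $t>0$ and, for every bounded Borel function $f$,

$$P_tf=K_tf+\int_0^tP_s(g\,K_{t-s}f)\,\mathrm ds. \tag{6}$$

Each substitution of equation (6) into itself introduces one more time point and one more factor $g$, as does each Poisson point in expression (5). We therefore define, with $z_j$ as in equation (4),

$$q_t(S;x,y)=k_t(x,y)\prod_{j=1}^\kappa g(z_j). \tag{7}$$

**Lemma 2.** Under conditions (a) and (b), $X$ has the positive transition density

$$\tilde p_t(x,y)=\int q_t(S;x,y)\,\mathbb M_t(\mathrm dS), \tag{8}$$

and this density is continuous in $(x,y)$.

The proof is in Appendix B.2. We always use this continuous version of the transition density.

## 4. The posterior distribution given the skeletons

The hierarchical simulation model of BPRF has three levels. First $\theta$ is drawn from $\pi$. Next, the data are generated from equation (1), conditionally on $V_{t_0}$. Finally, independently for each $1\leqslant i\leqslant n$, EA1 is run on an interval of length $\Delta t_i$ with end points $x_{i-1}(\theta)$ and $x_i(\theta)$, where $x_i(\theta)=\eta(V_{t_i};\theta)$.

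Let $\omega_i^*$, $\Psi_i^*$ and $\{\upsilon^*_{i,j}\}$ be the accepted elements of the $i$th run. Let $S_i$ be their skeleton, $\kappa_i$ its size and $z_{i,j}(\theta)$ the values (4) computed from it. The *rescaled marks* are

$$\bar\upsilon_{i,j}=\frac{\upsilon^*_{i,j}-\phi\{z_{i,j}(\theta);\theta\}}{1-\phi\{z_{i,j}(\theta);\theta\}}.$$

**Theorem 1** (theorem 3 of BPRF). Suppose that conditions (a) and (b) hold for every $\theta$ and that $\pi(\theta\mid\mathbf v)$ is proper.

(i) Given $\mathbf v$, the density of $(\theta,S_1,\dots,S_n)$ with respect to $\mathrm d\theta\times\mathbb M_{\Delta t_1}\times\dots\times\mathbb M_{\Delta t_n}$ is proportional to

$$
\begin{aligned}
&\pi(\theta)\,r(\theta)^{\sum_i\kappa_i}\exp\Big[A\{x_n(\theta);\theta\}-A\{x_0(\theta);\theta\}-\{l(\theta)+r(\theta)\}\sum_{i=1}^n\Delta t_i\Big]\\
&\quad\times\prod_{i=1}^n\Big(|\eta'(V_{t_i};\theta)|\,\mathcal N_{\Delta t_i}\{x_i(\theta)-x_{i-1}(\theta)\}\prod_{j=1}^{\kappa_i}\big[1-\phi\{z_{i,j}(\theta);\theta\}\big]\Big).
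\end{aligned}\tag{9}
$$

In particular, the conditional density of $\theta$ given $\mathbf v$ and the skeletons is proportional to expression (9).

(ii) Given $\mathbf v$ and the skeletons, $\theta$ is independent of the collection of all accepted paths $\omega_i^*$, Poisson times $\Psi_i^*$ and rescaled marks $\bar\upsilon_{i,j}$.

The proof is in Appendix B.3. Expression (9) is expression (30) of BPRF, with the Jacobian evaluated at $V_{t_i}$ as equation (3) requires.

### 4.1. Example: periodic drift

Take $\sigma=1$, $\eta(v;\theta)=v$ and $\alpha(z;\theta)=\sin(z-\theta)$, with a uniform prior on $[0,2\pi]$. We may choose $l=-\frac12$ and $r=\frac98$, which gives $g(z;\theta)=\frac12\{\cos(z-\theta)-\frac12\}^2$. The $z_{i,j}$ do not depend on $\theta$, and expression (9) is proportional in $\theta$ to

$$\exp\{\cos(V_{t_0}-\theta)-\cos(V_{t_n}-\theta)\}\prod_{i,j}\{\cos(z_{i,j}-\theta)-\tfrac12\}^2 .$$

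This example shows why the marks are rescaled in part (ii). The density above is positive at all but finitely many $\theta$. On the event $\{\kappa_1\geqslant1\}$, which has positive probability, the mark $\upsilon^*_{1,1}$ is uniform on $(\phi(z_{1,1};\theta),1)$ given $\theta$, the data and the skeletons. Its conditional mean is a non-constant continuous function of $\theta$. Hence $\theta$ is not conditionally independent of the untransformed marks.

The MCMC algorithm of BPRF never conditions on the marks, so it is unaffected. Sermaidis *et al.* (2013) also leave them out of the augmentation.

## 5. The acceptance probability and exactness

Theorem 1 was obtained without knowing that EA1 samples the diffusion bridge. That fact and the likelihood estimator of BPRF also follow from lemma 2.

Let $a_t(x,y)$ be the acceptance probability of EA1. Integrating expression (5) and comparing with equation (8) gives equation (14) of BPRF:

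$$\tilde p_t(x,y)=\mathcal N_t(y-x)\exp\{A(y)-A(x)-lt\}\,a_t(x,y). \tag{10}$$

Condition (b) remains true if $r$ is replaced by any $\lambda\geqslant r$, in which case $g$ becomes $\lambda-r\phi$. Applying equation (10) with this larger rate yields the unbiasedness that is asserted in their theorem 2.

**Corollary 1.** Under conditions (a) and (b), let $\lambda>0$ satisfy $\lambda\geqslant r$. If $\Psi$ is a Poisson process of rate $\lambda$ on $[0,t]$, independent of $\omega$, then

$$\tilde p_t(x,y)=\mathcal N_t(y-x)\exp\{A(y)-A(x)-lt\}\;\mathbb E\Big[\prod_{j=1}^\kappa\Big\{1-\frac r\lambda\,\phi(z_j)\Big\}\Big].$$

When $\lambda$ bounds $r(\theta)$ on $\Theta$, a single draw of $(\Psi,\omega)$ serves for every $\theta$.

**Corollary 2.** Under conditions (a) and (b), the path $Y_s=\omega_s+(1-s/t)x+(s/t)y$ that is accepted by EA1 has the law of $X$ given $X_0=x$ and $X_t=y$.

This is proved in Appendix B.4.

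## 6. Conclusions

For diffusions in $\mathcal D_1$, the exact posterior formula comes from one integral equation. The $\kappa$th term in its iterated solution is the contribution to the transition density from skeletons with $\kappa$ points. Augmenting the data with a skeleton therefore replaces the integral (8) by its integrand, which is explicit.

The bound $0\leqslant g\leqslant r$ is what makes the terms non-negative and the remainder small. We have not treated the versions of the EA whose Poisson rate depends on the path. They lie outside theorem 3 of BPRF and are covered by Sermaidis *et al.* (2013).

## Appendix A: Background material

### A.1. Brownian bridge

If $\omega$ is a BB on $[0,t]$ from 0 to 0, then $Y_s=\omega_s+(1-s/t)x+(s/t)y$ is a BB from $x$ to $y$. For $0=\psi_0<\psi_1<\dots<\psi_{\kappa+1}=t$, $z_0=x$ and $z_{\kappa+1}=y$, the density of $(Y_{\psi_1},\dots,Y_{\psi_\kappa})$ at $(z_1,\dots,z_\kappa)$ is

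$$\frac1{\mathcal N_t(y-x)}\prod_{j=0}^\kappa\mathcal N_{\psi_{j+1}-\psi_j}(z_{j+1}-z_j). \tag{11}$$

Given these values, the pieces of the path between them are independent BBs.

### A.2. Itô's formula and the heat equation

If $X$ solves equation (2) and $G(s,z)$ is of class $C^{1,2}$, then

$$G(s,X_s)-\int_0^s(\partial_\tau G+\tfrac12G''+\alpha G')(\tau,X_\tau)\,\mathrm d\tau$$

is a local martingale. A bounded local martingale is a martingale.

For bounded continuous $f$, the function $(s,z)\mapsto\mathbb E\{f(z+B_s)\}$ is continuous on $[0,\infty)\times\mathbf R$. For $s>0$ it is smooth and solves the heat equation $\partial_sH=\frac12H''$. See Karatzas and Shreve (1991), chapters 3 and 4.

## Appendix B: Proofs of main results

### B.1. Proof of lemma 1

Put $h=\mathrm e^A$, so that $h'=\alpha h$ and $\frac12h''=(c-g)h$. By Itô's formula, the positive process $\mathrm e^{-cs}h(z+B_s)$ has drift $-\mathrm e^{-cs}(gh)(z+B_s)\leqslant0$. Localization and Fatou's lemma show that its mean is at most $h(z)$. This says that $K_s1(z)\leqslant1$.

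Now let $f$ be continuous with compact support, and set

$$F(s,z)=K_sf(z)=\mathrm e^{-cs}\,\mathbb E\{(hf)(z+B_s)\}/h(z).$$

Then $|F|\leqslant\sup|f|$, and $F$ extends continuously to $s=0$ with $F(0,\cdot)=f$. The function $\mathrm e^{cs}hF$ solves the heat equation. Expanding this by the product rule and dividing by $\mathrm e^{cs}h$ gives

$$\partial_sF=\tfrac12F''+\alpha F'-gF.$$

By Itô's formula,

$$F(t-s,X_s)-\int_0^sg(X_\tau)\,F(t-\tau,X_\tau)\,\mathrm d\tau,\qquad 0\leqslant s<t,$$

is a local martingale. It is bounded by $(1+rt)\sup|f|$, so its mean is constant. Equating the mean at $s=0$ with its limit as $s\uparrow t$ gives equation (6).

At each starting point, both sides of equation (6) are integrals of $f$ against finite measures. The equation therefore extends to all bounded Borel $f$.

### B.2. Proof of lemma 2

Applying equation (6) repeatedly to the factor $P_s$ on its right-hand side gives

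$$P_tf=\sum_{\kappa=0}^{m-1}\ \int_{0<\psi_1<\dots<\psi_\kappa<t}K_{\psi_1}\,g\,K_{\psi_2-\psi_1}\cdots g\,K_{t-\psi_\kappa}f\;\mathrm d\psi+R_m. \tag{12}$$

Here $g$ acts by multiplication and the term $\kappa=0$ is $K_tf$. The remainder $R_m$ is the term $\kappa=m$ with $P_{\psi_1}$ in place of $K_{\psi_1}$. Since $K_s1\leqslant1$ and $0\leqslant g\leqslant r$,

$$|R_m|\leqslant\sup|f|\,(rt)^m/m!\to0.$$

Evaluate the $\kappa$th term at $x$ and use the notation of Appendix A.1. The term is the integral of $f(y)$, over $\psi$, $z_1,\dots,z_\kappa$ and $y$, against

$$\prod_{j=0}^\kappa k_{\psi_{j+1}-\psi_j}(z_j,z_{j+1})\prod_{j=1}^\kappa g(z_j).$$

The exponential factors telescope, so the first product is $k_t(x,y)$ times the BB density (11). Integrating out $\psi$ and $z$ thus gives the integral of $q_t(S;x,y)$ against $\mathbb M_t$ over skeletons of size $\kappa$. These integrals are non-negative, and summing them over $\kappa$ proves equation (8).

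The empty skeleton contributes $k_t(x,y)>0$. Continuity follows by dominated convergence, because $g$ is continuous, $\prod_jg(z_j)\leqslant r^\kappa$ and $\int r^\kappa\,\mathrm d\mathbb M_t=\mathrm e^{rt}$.

### B.3. Proof of theorem 1

By expressions (5) and (7), the $\mathbb M_t$-density of the accepted skeleton is proportional in $S$ to $q_t(S;x,y)$. By lemma 2 it equals $q_t(S;x,y)/\tilde p_t(x,y)$.

Multiply $\pi(\theta\mid\mathbf v)$ by these $n$ densities and use equation (3). The factors $\tilde p$ cancel, leaving a constant multiple of

$$\pi(\theta)\prod_{i=1}^n|\eta'(V_{t_i};\theta)|\;q_{\Delta t_i}\{S_i;x_{i-1}(\theta),x_i(\theta),\theta\}.$$

Since $g=r(1-\phi)$ and the terms in $A$ telescope, this is expression (9), which proves part (i).

For part (ii), fix $\theta$ and $\mathbf v$ and condition a proposal on its skeleton, which includes $\Psi$. The path $\omega$ then consists of independent BBs joining $(0,0)$, the skeleton points and $(t,0)$. The marks are independent uniform variables, independent of $\omega$.

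Acceptance merely restricts each mark to $(\phi(z_j),1)$. It therefore leaves the law of $\omega$ unchanged, and it makes the rescaled marks independent $\mathrm{Un}[0,1]$ variables, still independent of $\omega$. This conditional law does not involve $\theta$. The $n$ runs are independent given $\theta$ and $\mathbf v$, so part (ii) follows.

### B.4. Proof of corollary 2

Fix $0=\tau_0<\dots<\tau_m=t$, and put $\delta_i=\tau_i-\tau_{i-1}$, $y_0=x$ and $y_m=y$. Given $Y_{\tau_i}=y_i$ for all $i$, a proposal splits into $m$ independent EA1 proposals on the subintervals. It is accepted exactly when all of them are. The accepted values at $\tau_1,\dots,\tau_{m-1}$ therefore have density

$$\frac{\prod_{i=1}^m\mathcal N_{\delta_i}(y_i-y_{i-1})\,a_{\delta_i}(y_{i-1},y_i)}{\mathcal N_t(y-x)\,a_t(x,y)}=\frac{\prod_{i=1}^m\tilde p_{\delta_i}(y_{i-1},y_i)}{\tilde p_t(x,y)},$$

where we have used equation (10). By the Markov property of $X$, these are the finite dimensional densities of its bridge.
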